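# Necessary and Sufficient Domain Conditions for Subdifferentiation of Convex Integral Functionals

Claude

*Autonomous unpublished manuscript*

We determine how far the qualification condition in Ioffe's formula for the subdifferential of $\int_T f(t,x)\,d\mu$ can be weakened. The integrand is normal and convex with a summable affine minorant, and $x$ ranges over a separable Banach space. The first theorem gives a condition on the domains under which every subgradient is represented by exact subgradients of the integrand at the same point, integrability being required only along the domain of the integral. The second shows that, if the measure is not a finite sum of atoms and the condition fails, some integrand with the same domains violates this rule. The third, for the same measures and for Hilbert spaces, describes all domains for which the classical formula always holds.

*Keywords:* Normal convex integrand, subdifferential, qualification condition, Haar null set, Hilbert–Schmidt operator

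*2020 Mathematics Subject Classification:* 49J52, 46N10, 28B20, 52A41

## 1. Introduction and statement of the results.

Throughout, $X$ is a real separable Banach space and $(T,\Sigma,\mu)$ is a complete $\sigma$-finite measure space with $\mu\neq0$. We call $f:T\times X\to(-\infty,+\infty]$ *admissible* if it is $\Sigma\otimes\mathcal B(X)$-measurable, $f_t=f(t,\cdot)$ is closed and convex for almost every $t$, and the standing assumptions of Ioffe [9] hold:

**(A₁)** $f(t,\cdot)\ge\langle a(t),\cdot\rangle+\alpha(t)$ a.e., with $a:T\to X^*$ Bochner integrable and $\alpha$ summable;

**(A₂)** $f(\cdot,x)$ is summable for at least one $x$.

We write
$$I_f(x)=\int_T f(t,x)\,d\mu,\qquad D=\operatorname{dom}I_f,$$
$$F=\operatorname{span}(D-D),\qquad E_t=\operatorname{span}(\operatorname{dom}f_t-\operatorname{dom}f_t).$$
No closure is taken in these spans. The classical formula for the subdifferential at $x\in D$ is
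$$\partial I_f(x)=\int_T\partial f_t(x)\,d\mu+N(D,x).\tag{1}$$
Here $N(D,x)$ is the normal cone. The integral consists of the weak\* integrals of those selections $z(\cdot)$ which are *weak\* summable*, meaning that $\langle z(\cdot),y\rangle$ is summable for all $y\in X$.

It is useful to separate the existence of a selection from its integrability. We say that *rule* (R) holds at $x\in D$ if

**(R)** for every $x^*\in\partial I_f(x)$ there is a weak\* measurable $z(\cdot)$, with $z(t)\in\partial f_t(x)$ a.e., such that for each $y\in D$ the function $\langle z(\cdot),y-x\rangle$ is summable and
$$\langle x^*,y-x\rangle\le\int_T\langle z(t),y-x\rangle\,d\mu .$$

Any $x^*$ admitting such a $z$ is a subgradient, so (R) is an exact description of $\partial I_f(x)$. Formula (1) says that, in addition, $z$ can be chosen weak\* summable. The two statements coincide when $\operatorname{aff}D=X$.

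An admissible $g$ *has the same domains* as $f$ if $\operatorname{dom}g_t=\operatorname{dom}f_t$ a.e. and $\operatorname{dom}I_g=D$. A qualification condition stated in terms of domains cannot distinguish $g$ from $f$. Our condition, denoted (Q), has two parts:

**(Q₁)** $E_t$ is closed for almost every $t$;

**(Q₂)** for every measurable $v:T\to X$ with $v(t)\in E_t$ a.e. there is a $y\in D$ such that $v(t)\in\operatorname{cone}(\operatorname{dom}f_t-y)$ a.e.

The point $y$ may depend on the mapping $v$, but not on $t$.

**Theorem 1.1.** *Let $f$ be admissible and satisfy* (Q). *Then* (R) *holds at every $x\in D$. If also $\operatorname{aff}D=X$, then* (1) *holds at every $x\in D$.*

**Theorem 1.2.** *Let $f$ be admissible.*

(a) *If* (Q₂) *fails, there are an admissible $g$ with the same domains and a set $A$ of positive measure such that $I_g=I_f$ and, for every $x\in D$, $\partial g_t(x)=\emptyset$ for almost every $t\in A$.*

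(b) *Suppose that $T$ is not a finite union of atoms. If* (Q) *fails, then for every $x\in D$ there is an admissible $g$ with the same domains for which* (R), *and hence* (1), *fails at $x$.*

**Theorem 1.3.** *Suppose that $X$ is a separable Hilbert space and that $T$ is not a finite union of atoms. Let $f$ be admissible and $x\in D$. Then* (1) *holds at $x$ for every admissible $g$ with the same domains as $f$ if and only if*

(a) *condition* (Q) *holds and $F$ is closed;*

(b) *for every Hilbert–Schmidt operator $S$ on $X$, we have $S(X)\cap E_t\subset F$ for almost every $t$ outside a finite union of atoms.*

Formula (1) goes back to Ioffe and Tikhomirov [11] and to Ioffe and Levin [10]. Correa, Hantoute and Pérez-Aros [5, Theorem 2] prove it in Suslin spaces, for $\varepsilon$-subdifferentials as well, when $I_f$ and the $f_t$ have points of continuity. Without qualification conditions there are formulas involving limits of subgradients at nearby points [9, 12, 7], or intersections over finite dimensional subspaces [6]. For sums of two functions, Ernst and Théra [8] showed that the usual interiority condition is in a certain sense necessary. We know of no earlier necessary and sufficient domain condition for integrals.

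Theorem 1.1 of [9] asserts (1) when $\dim X<\infty$ and
$$D\cap\operatorname{ri}(\operatorname{dom}f_t)\ne\emptyset\quad\text{a.e.}\tag{2}$$
This statement needs a correction. On $(0,1]\times\mathbb R$ let $f(t,x)=x/t+x^2/t^2\ge-1/4$. Then (2) holds and $\partial I_f(0)=\mathbb R$, but $\partial f_t(0)=\{1/t\}$ has no summable selection. Examples of this kind already appear in [15, Example 14] and [6, Example 1]. What the argument in [9] essentially yields is (R); the gap is in its last equality, where a subspace is taken out of the integral. Our theorems give the exact role of (2).

**Corollary 1.4.** *Let $\dim X<\infty$, let $T$ not be a finite union of atoms, let $f$ be admissible and $x\in D$. Rule* (R) *holds at $x$ for all admissible integrands with the same domains if and only if* (2) *holds. Formula* (1) *holds at $x$ for all of them if and only if, in addition, $\operatorname{aff}(\operatorname{dom}f_t)=\operatorname{aff}D$ for almost every $t$ outside a finite union of atoms.*

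In any separable Banach space (2) implies (Q), the relative interior being taken in the closed affine hull (see Section 5). So Theorem 1.1 removes the restriction on the dimension from Ioffe's corrected theorem. In infinite dimension, however, (Q) is strictly weaker than (2). Recall that a Borel set is *Haar null* [4] if some Borel probability measure vanishes on all its translates.

**Corollary 1.5.** *Let $\mu$ be atomless, let $f$ be admissible with $\operatorname{dom}f_t=C$ for all $t$, where $\operatorname{aff}C$ is dense in $X$, and let $x\in D$. Then* (1) *holds at $x$ for all admissible integrands with the same domains if and only if $\operatorname{aff}D=X$ and $C$ is not Haar null.*

By a theorem of Matoušková [13], every closed convex subset of $X$ with empty interior is Haar null if and only if $X$ is reflexive. Thus, for closed $C=D$ in Corollary 1.5, interior points are indispensable exactly in reflexive spaces.

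Domains that move with $t$ behave quite differently. Section 5 gives two families of domains for which (1) always holds. In the first, $D$ and all the $\operatorname{dom}f_t$ are Haar null. In the second, $\operatorname{aff}(\operatorname{dom}f_t)\neq\operatorname{aff}D$ for every $t$. The first example also shows that no condition depending only on $D$ and on the distribution of $\operatorname{dom}f_t$ can be necessary and sufficient.

Two cases are left aside. Condition (Q) need not be necessary for finite sums, as a single atom shows. And for non-Hilbert spaces with $\operatorname{aff}D\ne X$, our general characterization concerns (R) rather than (1).

## 2. Proof of Theorem 1.1.

**1.** We begin with conventions and two lemmas that serve all the proofs. Three standard results are used.

- *Measurable selection* [3, Theorems III.22, III.23]. If $Z$ is Polish and $G\in\Sigma\otimes\mathcal B(Z)$, the projection of $G$ to $T$ is measurable. On it there is a sequence of measurable selections that is dense in every section of $G$.
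- *The Hahn–Banach–Kantorovich theorem* [1]. The Hahn–Banach theorem holds for sublinear maps with values in $L^0$, the order complete lattice of classes of finite measurable functions.
- *The Yosida–Hewitt decomposition* [16]. A bounded finitely additive measure $\nu$ has a countably additive part $\nu^c$. The map $\nu\mapsto\nu^c$ is linear, commutes with restriction to measurable sets, and satisfies $0\le\nu^c\le\nu$ for $\nu\ge0$.

The use of the last decomposition to produce a normal cone is classical [10, 14].

Replacing $d\mu$ by $w\,d\mu$ and $f$ by $f/w$, where $w>0$ has integral one, we assume from now on that $\mu(T)=1$. After a translation, the point under consideration is $x=0\in D$. We discard exceptional null sets and put
$$\rho(t,y)=(f(t,y)-f(t,0))^++\|y\|,\qquad h(t,y)=(\rho(t,y)-1)^+,$$
$$K_t=\{y:\rho(t,y)\le1\},\qquad K=\{y:I_\rho(y)\le1\}.$$
Both $\rho$ and $h$ are admissible and have the same domains as $f$. The sets $K_t$ and $K$ are closed, convex and bounded, and they contain $0$. By convexity,
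$$y\in(1+h(t,y))K_t\qquad\text{for }y\in\operatorname{dom}f_t.\tag{3}$$
Hence $E_t=\bigcup_m m(K_t-K_t)$, and likewise $F=\bigcup_m m(K-K)$.

We fix measurable selections $k_j(t)$ that are dense in $K_t$. Let $\mathcal E$ be the space of classes of measurable $v:T\to X$ with $v(t)\in E_t$ a.e. It contains every constant $y\in F$.

**Lemma 2.1.** *Let $B\subset X$ be closed, convex and bounded, with $0\in B$, and let $E=\operatorname{span}B$. If $E$ is closed, then $B-B$ is a neighbourhood of zero in $E$. Otherwise there are $b_n\in X^*$, with $\|b_n\|\le8^n$ and $|\langle b_n,\cdot\rangle|\le2^{-n}$ on $B$, such that the linear functional $\sum_n b_n$ is discontinuous on $E$.*

*Proof.* We use the open mapping argument familiar from [2]. Let $W=\operatorname{cl}E$ and $V=\operatorname{cl}(B-B)$. Suppose that $V$ contains the ball of $W$ of radius $r>0$ about zero. Successive approximation writes any $v\in W$ with $\|v\|\le r/2$ as $\sum_n2^{-n}(y_n-y_n')$ with $y_n,y_n'\in B$. So $v\in B-B$, and $E=W$. By Baire's theorem this case occurs whenever $E$ is closed.

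If $E$ is not closed, then $V$ is not a neighbourhood of zero in $W$. For any $R,\delta>0$, separation and extension give $b\in X^*$ with $\|b\|=\|b|_W\|=R$ and $|\langle b,\cdot\rangle|\le\delta$ on $V$. Choose such $b_n$ inductively with $R=8^n$, together with unit vectors $w_n\in E$ satisfying $\langle b_n,w_n\rangle\ge8^n/2$. Since $V$ absorbs the points of $E$, we can take $\delta$ so small that $|\langle b_n,\cdot\rangle|\le2^{-n}$ on $B\cup\{w_1,\dots,w_{n-1}\}$. Then
$$\sum_k\langle b_k,w_n\rangle\ge\frac{8^n}2-\frac{8^n}7-1\to\infty.\qquad\square$$

**Lemma 2.2.** *Condition* (Q₂) *fails if and only if there are $v\in\mathcal E$ and a set $A$ of positive measure such that*
$$\text{for every }y\in D,\qquad v(t)\notin\operatorname{cone}(\operatorname{dom}f_t-y)\ \text{ for almost every }t\in A.\tag{4}$$

*Proof.* Clearly (4) contradicts (Q₂). Conversely, fix $v\in\mathcal E$ and, for $y\in D$, put
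$$A_y=\{t:\ y+v(t)/n\in\operatorname{dom}f_t\text{ for some }n\}.$$
Since $y\in\operatorname{dom}f_t$ a.e., this is, up to a null set, the set on which $v(t)\in\operatorname{cone}(\operatorname{dom}f_t-y)$. Choose a sequence $y_i\in D$ maximizing $\mu(\bigcup_iA_{y_i})$, and let $A$ be the complement of the union. Then (4) holds.

Suppose that $A$ is null. Take $\lambda_i>0$ with $\sum\lambda_i=1$ and $\sum\lambda_iI_\rho(y_i)<\infty$. Then $y=\sum\lambda_iy_i\in D$, and $\sum\lambda_i\rho(t,y_i)<\infty$ a.e. For almost every $t\in A_{y_i}$ and a suitable $n$,
$$\rho\big(t,y+\lambda_iv(t)/n\big)\le\lambda_i\rho\big(t,y_i+v(t)/n\big)+\sum_{j\ne i}\lambda_j\rho(t,y_j)<\infty .$$
So $y$ meets the requirement of (Q₂) for $v$. Hence $\mu(A)>0$ for any $v$ violating (Q₂). $\square$

**2.** Now assume (Q) and let $x^*\in\partial I_f(0)$. Subtracting $f(t,0)+\langle x^*,\cdot\rangle$ from $f$ before defining $\rho$, we may suppose that $f(t,0)=0$, $x^*=0$ and $I_f\ge0$. We first construct a linear map $\Lambda:F\to L^1$ such that
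$$\Lambda y\le f(\cdot,y)\ \text{ a.e. for each }y\in F,\qquad\int_T\Lambda y\,d\mu\ge0\ \text{ for each }y\in D.\tag{5}$$

On the space of classes of simple $F$-valued functions define
$$J(u)=\int_Tf(t,u(t))\,d\mu,\qquad p(u)=\inf\{s^{-1}J(y+su):\ y\in F,\ s>0\}.$$
The finitely many values of $u$ lie in the span of a polytope that contains $0$ and is contained in $D$. Taking $y$ in the relative interior of this polytope and $s$ small shows that $p(u)<\infty$. Convexity of $J$ makes $p$ sublinear, and $p(0)=0$ because $I_f\ge0$. As $0\le p(u)+p(-u)$, the function $p$ is finite.

Let $\lambda$ be a linear minorant of $p$. Then $\lambda\le J$. Also $\lambda$ vanishes on constants, since $p\le0$ on them.

For $y\in F$ put $\nu_y(A)=\lambda(1_Ay)$. This set function is finitely additive, vanishes on null sets and depends linearly on $y$. Moreover,
$$\nu_y(T)=0,\qquad\nu_y(A)\le\int_Af(t,y)\,d\mu .$$
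These relations show that $\nu_y$ is bounded for $y\in D$, hence for all $y\in F$. Let $\Lambda y$ be the density of $\nu_y^c$.

On any set where $f(\cdot,y)$ is summable, $\kappa=f(\cdot,y)\mu-\nu_y$ is nonnegative. There $0\le\kappa^c\le\kappa$ gives
$$\nu_y\le\nu_y^c\le f(\cdot,y)\mu .$$
Applying this on the sets $\{f(\cdot,y)\le n\}$ gives the first part of (5). Applying it on $T$, for $y\in D$, gives the second.

**3.** Next we extend $\Lambda$ to $\mathcal E$. For $v\in\mathcal E$ let
$$P(v)=\operatorname*{ess\,inf}_{y\in F,\ s>0}\ \frac{f(\cdot,y+sv(\cdot))-\Lambda y}{s},$$
the infimum being taken in the lattice of classes of extended real measurable functions. The point $y$ supplied by (Q₂), with $s=1,\frac12,\frac13,\dots$, shows that $P(v)<\infty$ a.e. By convexity $P$ is sublinear, and $P(0)=0$ by (5). As before, $P$ takes its values in $L^0$.

Let $\ell:\mathcal E\to L^0$ be a linear minorant of $P$. Then
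$$\ell(v)\le f(\cdot,v(\cdot))\quad(v\in\mathcal E),\qquad\ell(y)=\Lambda y\quad(y\in F).\tag{6}$$
The equality follows from $P(\pm y)\le\pm\Lambda y$. Applying the inequality to $\pm(v-v')$, we see that $\ell$ is *local*: $\ell(v)=\ell(v')$ a.e. on $\{v=v'\}$.

**4.** We show that $\ell$ is automatically bounded. Let $N$ be the essential supremum of $-\ell(k)$ over all measurable selections $k$ of $K_t$. By (6), $\ell(k)\le1$ for each of them.

Suppose that $N=\infty$ on a set $A$ of positive measure. An essential supremum is attained along a sequence. So, gluing countably many selections and using locality, we find selections $u_n$ of $K_t$ with $\ell(u_n)\le-4^n$ a.e. on $A$. Both $u=\sum_n2^{-n}u_n$ and $u-2^{-n}u_n$ are selections of $K_t$. Therefore $\ell(u)\le1-2^n$ a.e. on $A$ for every $n$, which is impossible. Thus $N<\infty$ a.e., and $|\ell(k)|\le N+1$ for all selections $k$.

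Now let
$$M=\operatorname{ess\,sup}\{|\ell(v)|:\ v\in\mathcal E,\ \|v(t)\|\le1\text{ a.e.}\},$$
and write $M=\sup_n|\ell(v_n)|$ with $v_n$ in this family. By (Q₁) and Lemma 2.1, the measurable sets
$$T_m=\{t:\ v_n(t)\in m(K_t-K_t)\text{ for all }n\}$$
cover almost all of $T$. On $T_m$ each $v_n/m$ is a difference of two measurable selections of $K_t$. Hence $M\le2m(N+1)$ there, and $M<\infty$ a.e. Using locality on the sets $\{2^{j-1}<\|v(\cdot)\|\le2^j\}$, $j\in\mathbb Z$, we obtain
$$|\ell(v)|\le2M\|v(\cdot)\|.\tag{7}$$

**5.** Extend $\ell$ linearly to all measurable $X$-valued mappings, preserving (7). The extension is local, by (7).

Let $X_0$ be a countable dense $\mathbb Q$-linear subspace of $X$. For almost every $t$, the map $y\mapsto\ell(y)(t)$ is $\mathbb Q$-linear on $X_0$ and bounded by $2M(t)\|y\|$. It therefore defines an element $z(t)\in X^*$, and $z(\cdot)$ is weak\* measurable. The identity
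$$\ell(v)(t)=\langle z(t),v(t)\rangle\quad\text{a.e.}$$
holds for $X_0$-valued $v$ by locality, and then for all $v$ by uniform approximation and (7).

The set $\{(t,y):\langle z(t),y\rangle>f(t,y)\}$ has a null projection to $T$. Otherwise a measurable selection of it, extended by zero, would belong to $\mathcal E$ and contradict (6). So $z(t)\in\partial f_t(0)$ a.e. Finally, $\langle z(\cdot),y\rangle=\Lambda y$ for $y\in D$, and (5) gives (R).

If $\operatorname{aff}D=X$, then $z$ is weak\* summable and (1) follows. $\square$

## 3. Proof of Theorem 1.2.

**1.** We prove (a). Take $v$ and $A$ from Lemma 2.2. Dividing $v$ by $1+\|v(\cdot)\|$, we may assume $\|v(t)\|\le1$. Set
$$\psi(t,y)=\min_{0\le s\le1}\big(f(t,y+sv(t))-\sqrt s\,\big)\quad(t\in A),$$
put $\psi(t,\cdot)=f(t,\cdot)$ for $t\notin A$, and let $g=(f+\psi)/2$.

Each $\psi_t$ is convex, and it is closed because $[0,1]$ is compact. Let $(y_j(t),r_j(t))$ be measurable selections dense in $\operatorname{epi}f_t$. For $t\in A$, the points $(y_j(t)-sv(t),\,r_j(t)-\sqrt s)$ with rational $s\in[0,1]$ are dense in $\operatorname{epi}\psi_t$. So the distance to $\operatorname{epi}\psi_t$ is a Carathéodory function, and $\psi$ is jointly measurable. Also
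$$\langle a(t),y\rangle+\alpha(t)-\|a(t)\|-1\le\psi(t,y)\le f(t,y).$$
Thus $g$ is admissible and has the same domains as $f$. By (4), for each $y\in D$ we have $g(t,y)=f(t,y)$ a.e. Hence $I_g=I_f$.

Let $x\in D$. For almost every $t\in A$ we have $g(t,x)=f(t,x)<\infty$ and $v(t)\in E_t$. For such $t$ write $\sigma v(t)=c'-c$, with $c,c'\in\operatorname{dom}f_t$ and $0<\sigma\le1$. Choosing $s=\lambda\sigma$ in the definition of $\psi$ gives, as $\lambda\downarrow0$,
$$\begin{aligned}2g(t,x+\lambda(c-x))&\le f(t,x+\lambda(c-x))+f(t,x+\lambda(c'-x))-\sqrt{\lambda\sigma}\\&\le2g(t,x)+O(\lambda)-\sqrt{\lambda\sigma}.\end{aligned}$$
The derivative of $g_t$ at $x$ in the direction $c-x$ is therefore $-\infty$, and $\partial g_t(x)=\emptyset$. This proves (a).

If (Q₂) fails, (b) follows by applying (a) to $h$, because $0\in\partial I_h(0)$.

**2.** When (Q₂) holds, we can prescribe the selection in (R).

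**Lemma 3.1.** *Assume* (Q₂). *Let $\eta_n:T\to X^*$ be weak\* measurable. Suppose that, for almost every $t$, the series*
$$L_t(y)=\sum_n\langle\eta_n(t),y\rangle$$
*converges absolutely for all $y\in E_t$. Suppose also that for each $y\in D$*
$$\sum_n\int_T|\langle\eta_n(t),y\rangle|\,d\mu<\infty,\qquad\int_TL_t(y)\,d\mu=0 .$$
*Then*
$$g(t,y)=h(t,y)+\sum_n\max\{\langle\eta_n(t),y\rangle,-2^{-n}\}$$
*is admissible, has the same domains as $f$, and $0\in\partial I_g(0)$. Every $z$ that represents this subgradient in the sense of* (R) *satisfies*
$$\langle z(t),v(t)\rangle=L_t(v(t))\quad\text{a.e., for each }v\in\mathcal E.\tag{8}$$

*Proof.* The function $g+1$ is a sum of nonnegative jointly measurable functions that are closed and convex in $y$. We have $g\ge h-1$, and on $\operatorname{dom}f_t$
$$L_t(y)\le g(t,y)\le h(t,y)+\sum_n|\langle\eta_n(t),y\rangle| .$$
So $g$ is admissible, has the same domains, and $I_g\ge0=I_g(0)$.

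Let $y\in\operatorname{dom}f_t$. By (3), $h(t,sy)=0$ for small $s>0$. Dominated convergence then gives $g(t,sy)/s\to L_t(y)$ as $s\downarrow0$. Since $z(t)\in\partial g_t(0)$, the linear functional $d_t=L_t-z(t)$ on $E_t$ is nonnegative on $\operatorname{dom}f_t$.

For $y\in D$, rule (R) gives $\int_Td_t(y)\,d\mu\le0$, so $d_t(y)=0$ a.e. Given $v\in\mathcal E$, take $y$ from (Q₂). For almost every $t$, the functional $d_t$ is nonnegative on $\operatorname{cone}(\operatorname{dom}f_t-y)$, so $d_t(v(t))\ge0$. The same argument for $-v$ proves (8). $\square$

**3.** It remains to prove (b) when (Q₂) holds and (Q₁) fails. Let $Z$ be the product of the balls $\{b\in X^*:\|b\|\le8^n\}$, $n\ge1$, with their weak\* topologies. It is compact and metrizable. Let $G$ consist of the pairs $(t,(b_n))\in T\times Z$ such that

- $|\langle b_n,k_j(t)\rangle|\le2^{-n}$ for all $n,j$;
- for every $m\in\mathbb N$ there are $i,j$ with $\sum_n\langle b_n,k_i(t)-k_j(t)\rangle>m\|k_i(t)-k_j(t)\|$.

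Then $G\in\Sigma\otimes\mathcal B(Z)$. The first requirement makes $\sum b_n$ uniformly convergent, hence continuous, on $K_t$. So Lemma 2.1 shows that the projection $A$ of $G$ contains every $t$ for which $E_t$ is not closed. Thus $\mu(A)>0$.

Choose a measurable selection $(b_n(t))$ of $G$ on $A$, and set $b_n(t)=0$ elsewhere. Partition $T$ into infinitely many sets $T_n$ of positive measure and put
$$\eta_n(t)=b_n(t)-\frac{1_{T_n}(t)}{\mu(T_n)}\int_Tb_n\,d\mu .$$
By (3), $|\langle b_n(t),y\rangle|\le2^{-n}(1+h(t,y))$ on $\operatorname{dom}f_t$. For each $t$ at most one of the subtracted terms is nonzero. For $y\in D$ we have
$$\int_T|\langle\eta_n(t),y\rangle|\,d\mu\le2^{1-n}(1+I_h(y)),\qquad\int_T\langle\eta_n(t),y\rangle\,d\mu=0 .$$
Hence Lemma 3.1 applies.

Suppose that (R) held at $0$ for the resulting $g$. By (8), for almost every $t$ the functionals $L_t$ and $z(t)$ would agree at all the points $k_j(t)$. But $L_t$ differs from $\sum b_n(t)$ by an element of $X^*$. So $\sum b_n(t)$ would be Lipschitz on these points, contrary to the definition of $G$ for $t\in A$. $\square$

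## 4. Proof of Theorem 1.3.

**1.** The first step is valid in every separable Banach space.

**Lemma 4.1.** *Suppose that $T$ is not a finite union of atoms and that* (1) *holds at $0$ for all admissible integrands with the same domains as $f$. Then* (Q) *holds and $F$ is closed. Moreover, let $\eta$ be weak\* measurable, with $\langle\eta(\cdot),y\rangle$ summable and of integral zero for all $y\in F$. Then there is a weak\* summable $z$ such that*
$$\langle z(t),v(t)\rangle=\langle\eta(t),v(t)\rangle\quad\text{a.e., for each }v\in\mathcal E.\tag{9}$$

*Proof.* Condition (Q) follows from Theorem 1.2. The last assertion is Lemma 3.1 with $\eta_1=\eta$ and $\eta_n=0$ for $n>1$. By the closed graph theorem, every weak\* summable $z$ satisfies
$$\int_T|\langle z(t),y\rangle|\,d\mu\le c\|y\|\qquad(y\in X)\tag{10}$$
with some constant $c$.

Suppose that $F$ is not closed, and take $b_n$ from Lemma 2.1 applied to $K$. Choose pairwise disjoint sets $T_n^+,T_n^-$ of positive measure. Let $\eta=\pm b_n/\mu(T_n^\pm)$ on $T_n^\pm$ and $\eta=0$ elsewhere. With $z$ as in (9),
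$$\sum_n\langle b_n,y\rangle=\int_{\bigcup_n T_n^+}\langle z(t),y\rangle\,d\mu\qquad(y\in F).$$
By (10) this functional is continuous, a contradiction. $\square$

From now on $X$ is a Hilbert space, identified with its dual. In both directions of the proof we may assume (a). Then $E_t$ is the closed span of the $k_j(t)$, so the graph of $t\mapsto E_t$ is measurable. The Gram–Schmidt process shows that the orthogonal projections $P_t$ onto $E_t$ preserve measurability of mappings. Using a countable dense subset of $F$, we also get $F\subset E_t$ a.e. Let $\Pi$ be the orthogonal projection onto $F^\perp$.

**2.** We prove that (b) is necessary. Let $S$ be Hilbert–Schmidt, and suppose that the measurable set
$$A_S=\{t:\ S(X)\cap E_t\not\subset F\}$$
is not, up to a null set, a finite union of atoms. Then there is a finite measurable $\theta\ge0$ that is not summable on $A_S$. Select a measurable $w(t)$ with $\|w(t)\|\le1$ and $u(t)=Sw(t)\in E_t\setminus F$ on $A_S$. Put
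$$\eta(t)=\theta(t)\,\frac{\Pi u(t)}{\|\Pi u(t)\|^2}\quad(t\in A_S),$$
and let $u=\eta=0$ elsewhere. Since $\eta(t)\perp F$, Lemma 4.1 gives a weak\* summable $z$ with
$$\theta(t)=\langle z(t),u(t)\rangle\le\|S^*z(t)\|\quad\text{a.e. on }A_S .$$

However, $\|S^*z(\cdot)\|$ is summable. This is the classical fact that Hilbert–Schmidt operators are absolutely summing, and we recall the argument. Let $(e_i)$ be an orthonormal basis and $(\gamma_i)$ independent standard Gaussian variables. By (10),
$$\int_T\Big(\sum_{i\le n}\langle z(t),Se_i\rangle^2\Big)^{1/2}d\mu=\sqrt{\frac\pi2}\ \mathbb E\int_T\Big|\Big\langle z(t),\sum_{i\le n}\gamma_iSe_i\Big\rangle\Big|\,d\mu\le c\sqrt{\frac\pi2}\,\|S\|_{HS}.$$
Monotone convergence gives the claim, and with it a contradiction.

**3.** Now assume (a) and (b). There are at most countably many atoms, and $E_t$ is a.e. constant on each. For every atom on which $E_t\ne F$, choose a vector of $E_t\setminus F$. A countable set of vectors lies in the range of a single Hilbert–Schmidt operator. So (b) shows that there are only finitely many such atoms. Let $T_0$ be their union. Then (b) gives, for every Hilbert–Schmidt $S$,
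$$S(X)\cap E_t\subset F\quad\text{for almost every }t\notin T_0.\tag{11}$$

For a measurable $B\subset T\setminus T_0$, consider $\mathcal H=L^2(B,F^\perp)$ with the weaker norm
$$|\xi|_B=\sup_{\|y\|\le1}\Big(\int_B\langle\xi(t),y\rangle^2\,d\mu\Big)^{1/2}.$$
We claim that $\mathcal N=\{\xi\in\mathcal H:\ \xi(t)\perp E_t\text{ a.e.}\}$ is dense in $\mathcal H$ for this norm.

A $|\cdot|_B$-continuous linear functional has the form $\xi\mapsto\int_B\langle\xi,u\rangle\,d\mu$ with $u\in\mathcal H$. Suppose that it vanishes on $\mathcal N$. Taking $\xi(t)=u(t)-P_tu(t)$ shows that $u(t)\in E_t$ a.e.

Write the Schmidt decomposition
$$u(t)=\sum_i\lambda_i\varphi_i(t)e_i,$$
where $\lambda_i>0$ and the systems $(\varphi_i)\subset L^2(B)$ and $(e_i)\subset F^\perp$ are orthonormal. The mapping $\xi=\sum_{i\le n}\varphi_ie_i$ has $|\xi|_B\le1$, and the functional takes the value $\sum_{i\le n}\lambda_i$ at it. Hence $\sum\lambda_i<\infty$.

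It follows that $S=\sum_i\sqrt{\lambda_i}\,\langle e_i,\cdot\rangle e_i$ is Hilbert–Schmidt and that $w(t)=\sum_i\sqrt{\lambda_i}\,\varphi_i(t)e_i$ converges a.e. So $u(t)=Sw(t)\in S(X)\cap E_t$, and $u(t)\in F$ by (11). As $u(t)\in F^\perp$, we get $u=0$. The claim follows from the Hahn–Banach theorem.

**4.** Let $g$ be admissible with the same domains as $f$, and let $x^*\in\partial I_g(0)$. Take $z$ from Theorem 1.1. Since $\langle z(\cdot),y\rangle$ is summable for $y\in F$, the mapping $z-\Pi z$ is weak\* summable. On $T_0$ the mapping $z$ is essentially bounded.

Partition $T\setminus T_0$ into sets $B_n$ on which $z$ is bounded. By Step 3 there are $\xi_n\in L^2(B_n,F^\perp)$ with $\xi_n(t)\perp E_t$ a.e. and $|\Pi z-\xi_n|_{B_n}\le2^{-n}$. Put $\tilde z=z-\xi_n$ on $B_n$ and $\tilde z=z$ on $T_0$. Since
$$\sum_n\int_{B_n}|\langle\Pi z(t)-\xi_n(t),y\rangle|\,d\mu\le\|y\|,$$
the mapping $\tilde z$ is weak\* summable. It agrees with $z$ on $E_t$, which contains both $\operatorname{dom}g_t$ and $D$. So $\tilde z(t)\in\partial g_t(0)$ a.e. and $x^*-\int_T\tilde z\,d\mu\in N(D,0)$. This proves (1). $\square$

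## 5. Proofs of the corollaries. Examples.

*Proof of Corollary 1.4.* Let $D_0$ be a countable dense subset of $D$. For almost every $t$ we have $D_0\subset\operatorname{dom}f_t$, hence $D\subset\operatorname{cl}(\operatorname{dom}f_t)$. Under (2), the set $D\cap\operatorname{ri}(\operatorname{dom}f_t)$ is nonempty and open in $D$, so it meets $D_0$. This excludes (4). Also $E_t$ is closed. Thus (2) implies (Q), and this part of the argument works in any separable Banach space.

Conversely, let $\dim X<\infty$ and assume (Q₂). Translate so that $0\in\operatorname{ri}D$. Take $y_j\in D$ with $-k_j(t)\in\operatorname{cone}(\operatorname{dom}f_t-y_j)$ a.e., and fix $t$ outside all the exceptional null sets. Suppose that $0\notin\operatorname{ri}(\operatorname{dom}f_t)$. Then some linear functional $b$ is nonpositive on $\operatorname{dom}f_t$ and does not vanish on $E_t$. It is nonpositive on $D$, hence zero on $D$. So $\langle b,-k_j(t)\rangle\le0$, which forces $\langle b,k_j(t)\rangle=0$ for all $j$, a contradiction. Thus (2) holds.

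The first assertion now follows from Theorems 1.1 and 1.2. The second follows from Theorem 1.3, since the identity is Hilbert–Schmidt. $\square$

*Proof of Corollary 1.5.* Suppose that $\operatorname{aff}D=X$ and $C$ is not Haar null. As $D\subset C$, we have $E_t=X$. Let $v$ be measurable and $\mu(A)>0$. The distribution of $v$ on $A$ charges some translate of $C$. So for some $c\in X$ we have $c+v(t)\in C$ on a subset of $A$ of positive measure.

Write $c=m(y-y')$ with $m>0$ and $y,y'\in D$. Since $0\in D$, the point $q=my/(m+1)$ lies in $D$. On that subset of $A$,
$$q+\frac{v(t)}{m+1}=\frac{c+v(t)+my'}{m+1}\in C .$$
So (4) is impossible, and Theorem 1.1 applies.

Conversely, suppose that (1) holds at $0$ for all admissible integrands with these domains. By Lemma 4.1, (Q) holds, so $E_t=X$, and $F$ is closed. If $F\ne X$, take a nonzero $b\in X^*$ vanishing on $F$ and a finite measurable $\theta$ that is not summable. No weak\* summable $z$ satisfies (9) with $\eta=\theta b$. Hence $F=X$.

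If $C$ were Haar null, so would be $\bigcup_nnC$, since Haar null sets form a $\sigma$-ideal [4]. Let $\nu$ be a probability measure vanishing on all translates of this union. As $\mu$ is atomless, some measurable $v$ has distribution $\nu$. For each $y\in D$, the set $\operatorname{cone}(C-y)=\bigcup_n(nC-ny)$ is $\nu$-null. This contradicts (Q₂). $\square$

In the examples, $T=[0,1)$ carries Lebesgue measure, $(e_n)$ is the usual basis of $\ell^2$, and
$$n_k(t)=2^k+\lfloor2^kt\rfloor\quad(k\ge1),\qquad u(t)=\sum_k\frac1k\,e_{n_k(t)} .$$
For any summable sequence $c_n\ge0$ we have $\int_0^1\sum_k2^kc_{n_k(t)}\,dt\le\sum_nc_n$. Therefore
$$c_{n_k(t)}=O(2^{-k})\quad\text{for almost every }t.\tag{12}$$

**Example 5.1.** The failure in Corollary 1.5 can occur for integrands that are bounded and continuous on their common domain. Let $X=\ell^2$, let $C=\ell^2_+$, and put
$$f(t,y)=-\sum_k\min\{y_{n_k(t)},2^{-k}\}\quad(y\in C),\qquad f(t,y)=+\infty\quad(y\notin C).$$
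Then $D=C$ and $\operatorname{aff}D=X$. Let $b_n=2^{-k}$ for $2^k\le n<2^{k+1}$, $k\geq 0$. We have $b\in\ell^2$ and $I_f\ge-\langle b,\cdot\rangle$, so $-b\in\partial I_f(0)$. Yet $\partial f_t(0)=\emptyset$ for every $t$, since a subgradient $z$ would satisfy $z_{n_k(t)}\le-1$ for all $k$.

**Example 5.2.** Let $X=C([0,1],\ell^2)$ and let $f_t$ be the indicator of
$$C_t=\{y\in X:\ y(t)\in\ell^2_+\}.$$
Then $D=C([0,1],\ell^2_+)$, and $F=E_t=X$ because the lattice operations of $\ell^2$ are continuous.

Let $v:T\to X$ be measurable and $\mu(A)>0$. By Lusin's theorem, $t\mapsto v(t)(t)$ is continuous on a compact set $A'\subset A$ of positive measure. Extend it to an element $y\in X$. Then $|y|\in D$ and $|y|+v(t)\in C_t$ for $t\in A'$. By Lemma 2.2, (Q) holds. So (1) holds for every admissible integrand with these domains.

Now regard $u(s)$ as a constant function in $X$. For fixed $y\in X$ and $t$, apply (12) to the squared coordinates of $y(t)$. It shows that, for almost every $s$,
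$$y-ru(s)\notin C_t\quad\text{for all }r>0 .$$
So each $C_t$, and hence $D$, is Haar null.

Moreover, replace $T$ by the square and assign the domain $C_t$ to the point $(t,s)$. Neither $D$ nor the distribution of the domains changes. But (Q₂) now fails for $v(t,s)=-u(s)$. By Theorem 1.2, formula (1) fails for some admissible integrand with these domains.

**Example 5.3.** Let $H$ be a separable Hilbert space, $X=H\oplus\ell^2$, and let $f_t$ be the indicator of $H\oplus\mathbb Ru(t)$. The lines $\mathbb Ru(t)$ are distinct, so $D=F=H$. Condition (Q) holds with $y=0$.

Let $S$ be Hilbert–Schmidt. If $Sw\in H+ru(t)$ with $r\ne0$, then
$$|r|/k\le\|w\|\,\|S^*e_{n_k(t)}\|\quad\text{for all }k .$$
By (12) with $c_n=\|S^*e_n\|^2$, this is possible only for $t$ in a null set. Theorem 1.3 shows that (1) holds for every admissible integrand with these domains, although $\operatorname{aff}(\operatorname{dom}f_t)\ne\operatorname{aff}D$ for all $t$. By Corollary 1.4, this cannot happen for Lebesgue measure in finite dimension.

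## References

[1] C. D. Aliprantis, O. Burkinshaw: *Positive Operators*, Academic Press, Orlando (1985).

[2] H. Attouch, H. Brezis: Duality for the sum of convex functions in general Banach spaces, in: *Aspects of Mathematics and its Applications*, North-Holland, Amsterdam (1986) 125–133.

[3] C. Castaing, M. Valadier: *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Math. 580, Springer, Berlin (1977).

[4] J. P. R. Christensen: On sets of Haar measure zero in abelian Polish groups, *Israel J. Math.* 13 (1972) 255–260.

[5] R. Correa, A. Hantoute, P. Pérez-Aros: Characterizations of the subdifferential of convex integral functions under qualification conditions, *J. Funct. Anal.* 277 (2019) 227–254. Numbering as in arXiv:1804.10705.

[6] R. Correa, A. Hantoute, P. Pérez-Aros: Qualification conditions-free characterizations of the $\varepsilon$-subdifferential of convex integral functions, arXiv:1804.00621.

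[7] R. Correa, A. Hantoute, P. Pérez-Aros: Sequential and exact formulae for the subdifferential of nonconvex integral functionals, arXiv:1803.05521.

[8] E. Ernst, M. Théra: On the necessity of the Moreau–Rockafellar–Robinson qualification condition in Banach spaces, *Math. Program.* 117 (2009) 149–161.

[9] A. D. Ioffe: Three theorems on subdifferentiation of convex integral functionals, *J. Convex Analysis* 13 (2006) 759–772.

[10] A. D. Ioffe, V. L. Levin: Subdifferentials of convex functions, *Tr. Mosk. Mat. Obshch.* 26 (1972) 3–73.

[11] A. D. Ioffe, V. M. Tikhomirov: On minimization of integral functionals, *Funct. Anal. Appl.* 3 (1969) 218–227.

[12] O. Lopez, L. Thibault: Sequential formula for subdifferential of integral sum of convex functions, *J. Nonlinear Convex Anal.* 9 (2008) 295–308.

[13] E. Matoušková: Translating finite sets into convex sets, *Bull. London Math. Soc.* 33 (2001) 711–714.

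[14] R. T. Rockafellar: Integrals which are convex functionals, II, *Pacific J. Math.* 39 (1971) 439–469.

[15] C. Vallée, C. Zălinescu: Series of convex functions: subdifferential, conjugate and applications to entropy minimization, *J. Convex Analysis* 23 (2016) 1137–1160. Numbering as in arXiv:1506.01216.

[16] K. Yosida, E. Hewitt: Finitely additive measures, *Trans. Amer. Math. Soc.* 72 (1952) 46–66.
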